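# Distributed Fronthaul Compression in Cloud-RAN Without Channel Knowledge: A Three-Quarter Power Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the uplink of a cloud radio access network (C-RAN), sparse user activity allows the remote radio heads (RRHs) to compress their signals linearly. Rao and Lau showed that $M$ RRHs can support $s$ active users with about $s/M$ measurements each, provided that the baseband unit (BBU) knows the channel. However, the BBU observes the channel only through the compressed fronthaul. In this paper, we ask how much of the factor $M$ survives when the channel is unknown and one fixed set of compressors must serve every set of active users. We show that the answer is $M^{3/4}$. With $N$ potential users, no noise and detection error probability $\epsilon\le N^{-1/2}$, the least number of measurements per RRH, over all linear compressors and all detectors, has order
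$$1+\min\left\{\frac NM,\ \frac{s}{\sqrt M},\ \frac{s\sqrt{\log(1/\epsilon)}}{M^{3/4}}\right\}.$$
This holds up to constant factors when $s^2\ge MN$ and $N/s$ is at most polynomial in $M$, and up to logarithmic factors in general. In the first case, the compressors are explicit and the detectors run in polynomial time. Dense random compressors gain at most $\sqrt M$ and are therefore polynomially suboptimal. We extend the law to finite SNR, and we show that error-free packets need a length of order $\sqrt M$ to regain the loading $s/M$ per symbol.

**Keywords:** Cloud radio access network (C-RAN), distributed fronthaul compression, active user detection, noncoherent detection, joint support recovery, equiangular frames.

## I. Introduction

Machine-type and other bursty services load a cellular network with many user equipments (UEs), few of which transmit in a given slot. A cloud radio access network (C-RAN) receives such traffic with simple remote radio heads (RRHs) and processes it in a central baseband unit (BBU). Its cost depends heavily on the *fronthaul* between the two. Rao and Lau [1] proposed to reduce the fronthaul loading by compressive sensing (CS). Each of $M$ RRHs multiplies its received vector by a random-phase matrix with $R$ rows, and the BBU recovers the UEs jointly. They showed that $R=O(s\log^6N/M)$ suffices to detect $s$ active UEs out of $N$ at high SNR, when $M$ is large enough. The RRHs thus share the load, with a *pooling gain* $s/R$ of about $M$.

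This result assumes that the BBU knows the fading of every UE, active or silent. For sporadic traffic, that knowledge has to come from the current transmission, which the BBU sees only after compression. It is therefore natural to ask what pooling gain is possible when the BBU starts with no channel knowledge.

In this case the RRHs hold random vectors with a common support, as in distributed CS [2]. In [3], support recovery with a different matrix at each sensor is analyzed for $R$ of order $s$ or larger. In [4], second-order statistics are used to identify supports larger than $R$. The closest work is that of Ramesh, Murthy and Tyagi [5], [6]. For independent Gaussian matrices and $\log^2s\le R<s/2$, they prove that $M=\Theta((s/R)^2\log N)$ sensors are necessary and sufficient. The same quadratic law, up to logarithms, appears in activity detection with a massive MIMO receiver [7]. These results correspond to a pooling gain of about $\sqrt M$. However, they concern dense random ensembles, whereas the compressors in a C-RAN can be designed. Finding the best design raises the following challenges.

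- **Compressor Design for Arbitrary Active Sets.** If every RRH forwards every UE, then every fronthaul link carries the interference of all active UEs. If few RRHs forward each UE, then an unfavorable active set can overload all of them.
- **Detection from Overloaded Links.** In the regime of interest, a link carries many more active UEs than measurements. The channels cannot be solved for, and the interference level on each link is unknown.
- **A Converse for All Compressors.** The matrices may be sparse, ill-conditioned and different at each RRH. Random matrix theory does not apply, and a difficult active set has to be built from the matrices themselves.

In this paper, we address these challenges and show that the optimal loading at error probability $\epsilon$ obeys
$$R\asymp \frac{s\sqrt{\log(1/\epsilon)}}{M^{3/4}},\tag{1}$$
with the range and the exact factors given in Corollary 1. Equivalently, the number of RRHs needed grows as $(s/R)^{4/3}$ rather than $(s/R)^2$, and no fixed linear design improves this exponent. We also show that the error floor disappears at $R\asymp\min\{N/M,s/\sqrt M\}$, and we derive the loading needed to deliver packets.

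Several ingredients are classical. The construction uses the Reed–Solomon masks of Kautz and Singleton [8] and the equiangular frames obtained from difference sets [9], [10]. The converse uses the exchange argument of D-optimal design [11]. Its two-stage choice of interferers follows the outline of the quadratic lower bounds for arrangements [12] and superimposed codes [13].

*Notations:* Boldface letters denote vectors and matrices. We write $(\cdot)^H$ for the conjugate transpose, $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm and $|\mathcal S|$ for cardinality. Logarithms are natural and $j=\sqrt{-1}$. The symbols $c,C$ denote positive absolute constants that may change from line to line.

## II. System Model

### A. C-RAN Topology

We use the topology of [1]. There are $M$ single-antenna RRHs, $N_c$ subcarriers and $K$ single-antenna UEs per subcarrier. The $N=KN_c$ UEs are indexed by $u\in\{1,\dots,N\}$. The set $\mathcal T$ of active UEs is arbitrary, subject to $|\mathcal T|\le s$. Throughout, $N\ge64$, $4\le M\le N$ and $1\le s\le N$.

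The UEs on a subcarrier have orthogonal preambles of length $K$, and each active UE sends its preamble. After despreading and scaling, the $i$-th RRH holds $\mathbf y_i\in\mathbb C^N$ with entries
$$\mathbf y_i(u)=h_{iu}\mathbb 1\{u\in\mathcal T\}+P^{-1/2}n_{iu}.\tag{2}$$
Here $P\in[1,\infty]$ is the SNR, and $P=\infty$ is the noiseless case. For $K=1$, this is the signal model of [1] with a known symbol and unit large scale gains.

**Assumption 1 (Channel Model).** The fading coefficients $h_{iu}$ and the noise samples $n_{iu}$ are i.i.d. $\mathcal{CN}(0,1)$. Neither the RRHs nor the BBU know their values.

Unequal gains and other preambles are discussed in Remarks 3 and 4.

### B. Distributed Fronthaul Compression Without Channel Knowledge

The $i$-th RRH has a fixed matrix $\mathbf A_i\in\mathbb C^{R\times N}$ with columns $\mathbf a_{iu}$, and it forwards
$$\mathbf z_i=\mathbf A_i\mathbf y_i.\tag{3}$$
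This includes compressing each of the $K$ symbols separately, as in [1]. The vectors $\mathbf z_i$ are independent zero-mean complex Gaussians with covariances
$$\boldsymbol\Sigma_i(\mathcal T)=P^{-1}\mathbf A_i\mathbf A_i^H+\sum_{v\in\mathcal T}\mathbf a_{iv}\mathbf a_{iv}^H.\tag{4}$$
The BBU knows the matrices and forms a possibly randomized estimate $\hat{\mathcal T}$ from $\mathbf z_1,\dots,\mathbf z_M$.

**Definition 1 (Optimal Fronthaul Loading).** The error probability of a scheme is
$$P_e=\max_{|\mathcal T|\le s}\Pr(\hat{\mathcal T}\ne\mathcal T),$$
where the matrices are held fixed. The optimal loading $R^*(\epsilon)$ is the least $R\ge1$ for which some matrices and some detector achieve $P_e\le\epsilon$.

**Remark 1 (Interpretation of Definition 1).** The matrices are installed offline and must serve every active set. The restricted isometry property in [1] gives a guarantee of this type. The requirement matters. If the error could be averaged over matrices drawn independently of the traffic, one could assign each UE to one random RRH. In the noiseless case, $R=O(s/M+\log(M/\epsilon))$ would then suffice, by the Chernoff bound and Prony's method.

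Our results involve the two parameters
$$M_P=\frac{M}{1+N/(sP)},\qquad D=1+\frac{\log(N/s)}{\log M}.\tag{5}$$
The first is an effective number of RRHs. It equals $M$ when $P=\infty$ and is at least $M/2$ when $P\ge N/s$. The second is bounded when $N/s$ is at most polynomial in $M$.

## III. Active User Detection Without Channel Knowledge

In this section, we first decide which RRHs forward which UEs. We then give three choices of the nonzero columns of $\mathbf A_i$, each with its own detector. We assume $M_P\ge1$.

### A. Assignment of UEs to RRHs

> **Challenge 1:** Give each UE many fronthaul links whose average load is small for every active set.

**Definition 2 (Forwarding Mask).** Let $m$ and $q$ be the largest powers of two not exceeding $\sqrt{M_P}$ and $M/\sqrt{M_P}$, respectively. Let $d$ be the least positive integer with $q^d\ge N/s$. Fix $\mathcal X\subseteq\mathbb F_q$ with $|\mathcal X|=m$, and label $mq$ of the RRHs by $\mathcal X\times\mathbb F_q$.

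List the polynomials of degree at most $d$ over $\mathbb F_q$, with the constant term varying fastest. Assign them cyclically to the UEs, and let $f_u$ be the polynomial of UE $u$. Define
$$\Gamma(u)=\{(x,f_u(x)):x\in\mathcal X\},\qquad \mathcal V_i=\{u:i\in\Gamma(u)\}.$$
We set $\mathbf a_{iu}=\mathbf 0$ for $u\notin\mathcal V_i$.

This is the Kautz–Singleton construction [8] with repeated codewords. It is well defined because $m\le q$ and $mq\le M$. We also have
$$m>\tfrac12\sqrt{M_P},\qquad q>\frac{M}{2\sqrt{M_P}}\ge\tfrac12\sqrt M,\qquad d\le4D.\tag{6}$$
The last bound follows from $q\ge\max\{2,\sqrt M/2\}\ge M^{1/4}$.

**Lemma 1 (Load of the Mask).** For every RRH, $|\mathcal V_i|\le\lceil N/q\rceil$ and $(|\mathcal V_i|-1)/P\le2s/m$. For every UE $u$ and every set $\mathcal S$ of UEs,
$$\sum_{i\in\Gamma(u)}\big|(\mathcal V_i\cap\mathcal S)\setminus\{u\}\big|\le d|\mathcal S|+s.\tag{7}$$

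*Proof:* See Appendix A. ∎

### B. Explicit Compression and Detection Algorithm

> **Challenge 2:** Test a UE on a link without knowing the interference on that link.

Let $R\ge2$, and let $p$ be the largest power of two not exceeding $R-1$, so that $p\ge R/2$. Put $n=p^2+p+1$. By Singer's theorem [9], there is a set $\mathcal D\subset\mathbb Z_n$ of size $p+1$ in which every nonzero residue occurs exactly once as a difference. For $p=1$, take $\mathcal D=\{0,1\}$. Following [10], define the unit vectors
$$\boldsymbol\phi_l=(p+1)^{-1/2}\big(e^{2\pi jl\delta/n}\big)_{\delta\in\mathcal D},\qquad l\in\mathbb Z_n,$$
padded with zeros to length $R$. The difference property gives
$$|\boldsymbol\phi_l^H\boldsymbol\phi_{l'}|^2=\kappa\triangleq\frac{p}{(p+1)^2}\qquad(l\ne l').\tag{8}$$
We leave $\boldsymbol\phi_0$ unassigned. By (8), it collects exactly the same interference power as the vector of any UE, so it can serve as a reference. Set
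$$\beta=\left(10+\frac{8(d+3)s}{mR}\right)^{-1}.\tag{9}$$

*Algorithm 1 (Masked Compression and Detection by Voting)*

- **Step 1** *(Compression at the RRHs):* The columns $\mathbf a_{iu}$, $u\in\mathcal V_i$, are distinct vectors among $\boldsymbol\phi_1,\dots,\boldsymbol\phi_{n-1}$. The $i$-th RRH forwards $\mathbf z_i=\mathbf A_i\mathbf y_i$.
- **Step 2** *(Reference Signals):* The BBU computes $Y_i=\boldsymbol\phi_0^H\mathbf z_i+\eta_i$, where it draws $\eta_i\sim\mathcal{CN}(0,(1-\kappa)/P)$ independently.
- **Step 3** *(Voting):* Link $i\in\Gamma(u)$ votes for UE $u$ if $|\mathbf a_{iu}^H\mathbf z_i|>|Y_i|$. The set $\hat{\mathcal T}$ consists of the UEs with at least $m(1+\beta)/2$ votes.

**Theorem 1 (Error Probability of Algorithm 1).** Suppose $R\ge2$ and $R^2\ge8N/\sqrt M$. Then Step 1 is feasible, and
$$P_e\le Ne^{-m\beta^2/2}\le N\exp\left(-c\min\left\{\frac{R^2M_P^{3/2}}{D^2s^2},\ \sqrt{M_P}\right\}\right).\tag{10}$$

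*Proof:* See Appendix B. ∎

**Remark 2 (Origin of the Exponent).** The following informal calculation explains the design. Suppose each UE is forwarded by $m$ RRHs. Evenly spread traffic puts about $sm/M$ UEs on each link. Traffic concentrated on the links of one UE puts about $s/m$ UEs on each of them. The two balance at $m=\sqrt M$, where the signal-to-interference ratio per link is about $R\sqrt M/s$. Without channel knowledge, each link contributes the square of this ratio to the error exponent. The $\sqrt M$ links together give $R^2M^{3/2}/s^2$.

**Remark 3 (Implementation of Algorithm 1).** The detector computes $O(Nm+M)$ inner products and uses $s$ only as an upper bound on $|\mathcal T|$. It also tolerates unknown large scale gains $g_{iu}\in[1/\bar g,\bar g]$ multiplying $h_{iu}$. In Appendix B, the variance difference then shrinks by at most $\bar g^2$ and the variance sum grows by at most $\bar g^2$. Hence the first bound in (10) holds with $\beta/\bar g^4$ in place of $\beta$, in both the bound and Step 3.

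### C. Arbitrary Numbers of UEs

The frame in (8) has only about $R^2$ vectors, which limits $N$ in Theorem 1. We remove this limit, at a logarithmic cost, by placing the random phases of [1] on the mask. For $u\in\mathcal V_i$, let
$$\mathbf a_{iu}=R^{-1/2}\big(e^{j\theta_{iru}}\big)_{r=1}^R,\tag{11}$$
where the phases are i.i.d. uniform on $[0,2\pi)$.

**Theorem 2 (Masked Random-Phase Compression).** Let $0<\epsilon<1$ and $E'=\log(N/\epsilon)$. There are absolute constants $c_1,C_1>0$ with the following property. If
$$E'\le c_1\sqrt{M_P},\qquad R\ge C_1D\log N\left(1+\frac{s\sqrt{E'}}{M_P^{3/4}}\right),\tag{12}$$
then, with probability at least $1-1/N$ over the phases, the matrices admit a detector with $P_e\le\epsilon$.

*Proof:* See Appendix C. ∎

The detector in this proof is an exhaustive maximum likelihood search.

### D. Error-Free Detection

With more measurements, most links of each UE can be solved individually. Let $P=\infty$ and
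$$n_0=1+\lfloor2(d+1)s/m\rfloor.$$
Call link $i$ *light* if $|\mathcal V_i\cap\mathcal T|\le n_0$.

**Theorem 3 (Error-Free Detection and Channel Acquisition).** Let $P=\infty$ and $R=2n_0\le2+8(d+1)s/\sqrt M$. For $u\in\mathcal V_i$, take $\mathbf a_{iu}=(e^{2\pi jru/N})_{r=0}^{R-1}$. Then, for every $|\mathcal T|\le s$:

1. every UE has at least $m/2$ light links;
2. with probability one, Prony's method identifies the light links, the set $\mathcal T$, and $h_{iu}$ for every light $i$ and every $u\in\mathcal V_i\cap\mathcal T$.

*Proof:* See Appendix D. ∎

## IV. Tradeoff Analysis Between Reliability and Fronthaul Loading

In this section, we prove a matching converse and derive the resulting tradeoffs.

> **Challenge 3:** Given arbitrary compression matrices, find a UE and an active set that hides this UE on all links at once.

**Theorem 4 (Converse for All Linear Compressors).** Suppose
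$$R<\frac{N}{16M},\qquad R\le\frac{s}{7\sqrt{M_P}}.\tag{13}$$
Then all matrices $\mathbf A_1,\dots,\mathbf A_M$ and all detectors satisfy
$$P_e\ge\frac17\exp\left(-\frac{21R^2M_P^{3/2}}{s^2}\right).\tag{14}$$
This includes the case $P=\infty$.

*Proof:* See Appendix E. ∎

**Remark 4 (Scope of Theorem 4).** Consider arbitrary fixed preambles, of any length, and arbitrary fixed powers and large scale gains. Without noise, the fronthaul signal still has the form $\sum_{u\in\mathcal T}h_{iu}\mathbf a_{iu}$. Noise and quantization can only degrade it. Hence Theorem 4, with $M$ in place of $M_P$, covers all these systems.

From Theorems 1–4, we obtain the main result.

**Corollary 1 (Optimal Fronthaul Loading).** Let $0\le\epsilon\le N^{-1/2}$ and $E=\log(1/\epsilon)$. Put $\Lambda=D$ if $s^2\ge MN$, and $\Lambda=D\log N$ otherwise. Then
$$c\,\Psi\le R^*(\epsilon)\le C\Lambda\Psi\tag{15}$$
in each of the following cases, where $c_0\in(0,1)$ is an absolute constant.

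- **Noiseless Case:** $P=\infty$, and
$$\Psi=1+\min\left\{\frac NM,\ \frac{s}{\sqrt M},\ \frac{s\sqrt E}{M^{3/4}}\right\}.$$
- **Finite SNR:** $E\le c_0\sqrt{M_P}$ and $s\sqrt E\,M_P^{-3/4}\le N/M$, and
$$\Psi=1+\frac{s\sqrt E}{M_P^{3/4}}.$$

*Proof:* Since $E\ge\log8$, we have $E-\log7\ge E/16$. By Theorem 4, a scheme with $P_e\le\epsilon$ either violates (13) or satisfies $21R^2M_P^{3/2}/s^2\ge E/16$. Together with $R\ge1$, this gives the lower bound in both cases.

For the upper bound, note that $\log(N/\epsilon)\le3E$. Suppose $E\le c_0\sqrt{M_P}$ with $c_0$ small, and take
$$R=\left\lceil C\Lambda\big(1+s\sqrt E\,M_P^{-3/4}\big)\right\rceil$$
with $C$ large. If $s^2\ge MN$, then $R^2\ge8s^2/M^{3/2}\ge8N/\sqrt M$, and Theorem 1 gives $P_e\le\epsilon$. Otherwise, Theorem 2 applies. This proves the finite SNR case.

When $P=\infty$, two error-free schemes are also available. One is given by Theorem 3. The other partitions the UEs among the RRHs and forwards $\lceil N/M\rceil$ coordinates from each. If $E\le c_0\sqrt M$, we take the best of the three schemes. If $E>c_0\sqrt M$, the third term in the minimum is at least $\sqrt{c_0}$ times the second, so the two error-free schemes suffice. ∎

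**Remark 5 (Interpretation of Corollary 1).** The range of $\epsilon$ includes the failure probability $4/N$ of [1]. For large $N/s$, the pooling gain is $M^{3/4}/\sqrt E$. It falls as the reliability target tightens, until it reaches order $\sqrt M$, where noiseless errors can be eliminated. At finite SNR, the only change in the $M^{3/4}$ law is that $M_P$ replaces $M$.

Appendices B and E both bound the error for a single UE. Hence, if $\epsilon$ limits the error probability per UE and $s^2\ge MN$, the corollary holds for all $\epsilon\le1/8$.

We next consider data transmission. Each active UE follows its preamble with $L$ i.i.d. $\mathcal{CN}(0,1)$ symbols. The symbols are spread by the preamble sequence, which is trivial for $K=1$, and they undergo the same fading. Each RRH applies any fixed linear map to its $N(L+1)$ noiseless samples and forwards $B$ numbers. Let $B^*$ be the least $B$ that lets the BBU recover $\mathcal T$ and the data almost surely, for every $|\mathcal T|\le s$.

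**Theorem 5 (Fronthaul Loading per Packet).** If $s\ge M$ and $N\ge s\sqrt M$, then
$$c\left(\frac{s}{\sqrt M}+\frac{Ls}{M}\right)\le B^*\le CD\left(\frac{s}{\sqrt M}+\frac{Ls}{M}\right).\tag{16}$$

*Proof:* See Appendix F. ∎

Thus, for bounded $D$, the loading per data symbol has order $s/M$ if and only if $L=\Omega(\sqrt M)$.

## V. Comparison with Baseline Schemes

In this section, we compare the optimal loading analytically with three baselines, for $K=1$.

- **Baseline 1** *(Known Channel):* The scheme of [1], with the fading given to the BBU.
- **Baseline 2** *(Dense Compression):* The compressors of [1], that is, (11) for all $i$ and $u$, with the best detector for unknown fading.
- **Baseline 3** *(Partition):* Each subcarrier is forwarded, uncompressed, by one RRH.

The following bound for Baseline 2 adapts the smallest-eigenvalue argument of [5] to random phases.

**Proposition 1 (Error Floor of Dense Compression).** Suppose $s\ge CR$. With probability at least $1-2Me^{-cs}$ over the phases, Baseline 2 satisfies $P_e\ge\frac14\exp(-8MR^2/s^2)$ at every SNR.

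*Proof:* See Appendix G. ∎

The table gives the loading per RRH for $s=M^2$, $N=M^3$ and $P=\infty$. Here $\Lambda=2$, so Corollary 1 is tight up to absolute constants.

| Scheme | $\epsilon=4/N$ | $\epsilon=0$ |
|---|---|---|
| Baseline 1 (known channel) | $O(M\log^6M)$ | not treated in [1] |
| Baseline 2 (dense) | $\Omega(M^{3/2}\sqrt{\log M})$ | $\Omega(M^2)$ |
| Baseline 3 (partition) | $M^2$ | $M^2$ |
| Optimum for unknown channel | $\Theta(M^{5/4}\sqrt{\log M})$ | $\Theta(M^{3/2})$ |

Dense compression loses a factor of order at least $M^{1/4}$ in the first column and $M^{1/2}$ in the second.

## VI. Conclusion

We have determined the pooling gain of fixed linear fronthaul compression when the BBU does not know the channel. Up to logarithmic factors, the gain is $M^{3/4}$ for detection with polynomially small error and $\sqrt M$ for error-free detection, unless simple partitioning does better. Explicit schemes meet the converse up to constants when $s^2\ge MN$ and $N/s$ is at most polynomial in $M$. Outside this range, the factor $\Lambda$ in (15) remains between our bounds. Nonlinear processing at the RRHs is not covered by the converse.

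## Appendix

### A. Proof of Lemma 1

Split the UEs into consecutive blocks of size $q$, the last of which may be shorter. Within a block, the polynomials differ only in their constant terms. Each RRH therefore forwards at most one UE per block, and $|\mathcal V_i|\le\lceil N/q\rceil$. Since $N/P\le sM/M_P$, (6) gives
$$\frac{|\mathcal V_i|-1}{P}\le\frac{N}{qP}\le\frac{2s}{\sqrt{M_P}}\le\frac{2s}{m}.$$

The left side of (7) equals $\sum_{v\in\mathcal S\setminus\{u\}}|\Gamma(u)\cap\Gamma(v)|$. A UE with $f_v\ne f_u$ contributes at most $d$. The number of other UEs with $f_v=f_u$ is at most $\lceil N/q^{d+1}\rceil-1\le s/q$, and each contributes $m\le q$. This proves (7).

### B. Proof of Theorem 1

We use a standard calculation from noncoherent detection.

**Lemma 2 (Comparison of Two Energies).** Let $(X,Y)$ be a zero-mean circularly symmetric complex Gaussian pair with variances $\sigma_X^2\ge\sigma_Y^2$. If the variances are equal, then $\Pr(|X|>|Y|)\le1/2$. Otherwise,
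$$\Pr(|X|>|Y|)\ge\frac12+\frac{\sigma_X^2-\sigma_Y^2}{2(\sigma_X^2+\sigma_Y^2)}.$$

*Proof:* Let $\mathbf C$ be the covariance matrix. The matrix $\mathbf C^{1/2}\mathrm{diag}(1,-1)\mathbf C^{1/2}$ has eigenvalues $\mu_+$ and $-\mu_-$, where $\mu_\pm\ge0$ and
$$\mu_+-\mu_-=\sigma_X^2-\sigma_Y^2,\qquad \mu_+\mu_-=\det\mathbf C\le\sigma_X^2\sigma_Y^2.$$
Hence $\mu_++\mu_-\le\sigma_X^2+\sigma_Y^2$. The variable $|X|^2-|Y|^2$ is distributed as $\mu_+Z_1-\mu_-Z_2$, with independent unit exponentials $Z_1,Z_2$. It is positive with probability $\mu_+/(\mu_++\mu_-)$, or with probability zero if both eigenvalues vanish. Both claims follow. ∎

Step 1 is feasible because $N/q\le2N/\sqrt M\le R^2/4\le p^2$, so that $|\mathcal V_i|\le n-1$.

Fix $\mathcal T$ and $u$, and put $b=\mathbb 1\{u\in\mathcal T\}$. For $i\in\Gamma(u)$, define
$$\lambda_i=\big|(\mathcal V_i\cap\mathcal T)\setminus\{u\}\big|+\frac{|\mathcal V_i|-1}{P}.$$
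By Lemma 1, the average of $\lambda_i$ over $\Gamma(u)$ is at most $(d+3)s/m$. From (4) and (8),
$$\mathrm{Var}(\mathbf a_{iu}^H\mathbf z_i)=b+P^{-1}+\kappa\lambda_i,\qquad \mathrm{Var}(Y_i)=\kappa b+P^{-1}+\kappa\lambda_i.$$

If $b=0$, Lemma 2 shows that each link votes for $u$ with probability at most $1/2$. If $b=1$, link $i$ votes for $u$ with probability at least
$$\frac12+\frac{1-\kappa}{2(1+\kappa+2/P+2\kappa\lambda_i)}\ge\frac12+\frac1{10+8\lambda_i/R}.$$
Here we used $P\ge1$, $\kappa\le1/4$ and $\kappa/(1-\kappa)\le1/p\le2/R$. The last expression is convex and decreasing in $\lambda_i$. By Jensen's inequality, the expected number of votes is at least $m(1/2+\beta)$.

The $m$ votes for $u$ are independent. In either case, an error requires their sum to deviate from its mean by at least $m\beta/2$ in one direction. By Hoeffding's inequality, this has probability at most $e^{-m\beta^2/2}$. A union bound over $u$ gives the first inequality in (10). The second follows from (6) and (9).

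### C. Proof of Theorem 2

We first state two tools, which are also used in later appendices. For densities $f,f'$, let $\rho=\int\sqrt{ff'}$ be the Bhattacharyya coefficient. It is multiplicative over independent observations, and it satisfies the standard bounds
$$\Pr\nolimits_f(f'\ge f)\le\rho,\qquad \int\min(f,f')\ge\rho^2/2.\tag{17}$$

**Lemma 3 (Gaussian Bhattacharyya Coefficient).** Let $\boldsymbol\Sigma,\boldsymbol\Sigma'$ be positive definite, and let $\rho$ be the coefficient of $\mathcal{CN}(\mathbf 0,\boldsymbol\Sigma)$ and $\mathcal{CN}(\mathbf 0,\boldsymbol\Sigma')$.

(i) We have $\rho\le\exp\big(-\|\boldsymbol\Sigma-\boldsymbol\Sigma'\|_F^2/(2\|\boldsymbol\Sigma+\boldsymbol\Sigma'\|^2)\big)$.

(ii) Suppose $\boldsymbol\Sigma'=\boldsymbol\Sigma+\mathbf a\mathbf a^H$. Put $\gamma=\mathbf a^H\boldsymbol\Sigma^{-1}\mathbf a$ and $\ell=\gamma/(1+\gamma)$. If $\ell\le1/2$, then $\rho^2\ge e^{-\ell^2/2}$.

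*Proof:* Let $\delta_l$ be the eigenvalues of $(\boldsymbol\Sigma+\boldsymbol\Sigma')^{-1/2}(\boldsymbol\Sigma-\boldsymbol\Sigma')(\boldsymbol\Sigma+\boldsymbol\Sigma')^{-1/2}$. Gaussian integration gives
$$\rho^2=\frac{\det\boldsymbol\Sigma\,\det\boldsymbol\Sigma'}{\det((\boldsymbol\Sigma+\boldsymbol\Sigma')/2)^2}=\prod_l(1-\delta_l^2).$$
Part (i) follows from $\sum_l\delta_l^2\ge\|\boldsymbol\Sigma-\boldsymbol\Sigma'\|_F^2/\|\boldsymbol\Sigma+\boldsymbol\Sigma'\|^2$. In part (ii), the only possibly nonzero eigenvalue is $-\gamma/(2+\gamma)$. Hence $\rho^{-2}=1+\ell^2/(4(1-\ell))\le e^{\ell^2/2}$. ∎

**Lemma 4 (Spectrum of Random-Phase Vectors).** Let $\mathbf a_1,\dots,\mathbf a_k$ be independent vectors of the form (11), and let $\tau\ge0$. With probability at least $1-2e^{-c\tau^2}$, all eigenvalues of $\sum_v\mathbf a_v\mathbf a_v^H$ lie between
$$\frac{\big(\max\{0,\sqrt k-C\sqrt R-\tau\}\big)^2}{R}\quad\text{and}\quad\frac{(\sqrt k+C\sqrt R+\tau)^2}{R}.$$

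*Proof:* Theorem 5.39 of [14] concerns a real $k\times k'$ matrix with independent isotropic sub-Gaussian rows. It places the singular values within $C\sqrt{k'}+\tau$ of $\sqrt k$, with the stated probability and with constants that depend only on the sub-Gaussian norm. Apply it to the rows $\sqrt{2R}(\mathrm{Re}\,\mathbf a_v,\mathrm{Im}\,\mathbf a_v)\in\mathbb R^{2R}$. These are isotropic and have bounded sub-Gaussian norm, since they consist of independent bounded centered pairs. Then use $|\mathbf a^H\mathbf x|^2=(\mathrm{Re}\,\mathbf a^H\mathbf x)^2+(\mathrm{Re}\,\mathbf a^H(j\mathbf x))^2$. ∎

We now prove the theorem. Put $n_1=1+16(2d+1)s/m$. For a set $\mathcal S$ with $|\mathcal S|\le2s$, call link $i$ *$\mathcal S$-heavy* if $|\mathcal V_i\cap\mathcal S|>n_1$. By (7), every UE has at most $m/16$ such links. By (6) and (12),
$$m\ge C_2E',\qquad R\ge C_2\,n_1\log N\sqrt{E'/m},\qquad R\ge2,\tag{18}$$
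where $C_2$ can be made as large as needed by the choice of $c_1$ and $C_1$.

*1) Upper bound on the covariances.* Apply Lemma 4, with $c\tau^2=4k\log N$, to every subset of size $k\ge1$ of every $\mathcal V_i$. Since $M\le N$, the total failure probability is at most $2N\sum_{k\ge1}N^{-3k}\le3N^{-2}$. Outside this event,
$$\Big\|\sum_{v\in\mathcal S}\mathbf a_{iv}\mathbf a_{iv}^H\Big\|\le C\left(1+\frac{|\mathcal S|\log N}{R}\right)\quad\text{for all }i\text{ and }\mathcal S\subseteq\mathcal V_i.\tag{19}$$

*2) Lower bound on the covariance differences.* Fix $\boldsymbol\xi\in\{0,\pm1\}^N$ with $k$ nonzero entries, where $1\le k\le2s$. Let $k_i$ be the number of these entries in $\mathcal V_i$, and put
$$\boldsymbol\Delta_i=\sum_{v\in\mathcal V_i}\xi_v\mathbf a_{iv}\mathbf a_{iv}^H.$$
We have $\sum_ik_i=km$. The bound on heavy links, applied to the support of $\boldsymbol\xi$, gives $\sum_{i:k_i\le n_1}k_i\ge15km/16$.

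For $r\ne r'$, the entry $R\boldsymbol\Delta_i(r,r')$ is a sum of $k_i$ independent uniform points on the unit circle. Its second absolute moment is $k_i$, and its fourth is at most $2k_i^2$. Let $\chi_{irr'}$ indicate the event $|R\boldsymbol\Delta_i(r,r')|^2\ge k_i/4$. The Paley–Zygmund inequality gives $\mathbb E\chi_{irr'}\ge9/32$. Define
$$W_r=\sum_{i:k_i\le n_1}\ \sum_{r'\ne r}k_i\chi_{irr'},\qquad W=\frac1R\sum_{r=1}^RW_r,\qquad \mu=\frac{(R-1)km}{4}.$$
Then $\mathbb EW_r\ge\mu$.

For fixed $r$, the differences $\theta_{irv}-\theta_{ir'v}$, $r'\neq r$, are i.i.d. uniform modulo $2\pi$. Thus $W_r$ is a sum of independent variables with values in $[0,n_1]$, and
$$\mathbb Ee^{-W_r/n_1}\le\exp\big(-(1-e^{-1})\mu/n_1\big).$$
By convexity, the same bound holds for $W$. Markov's inequality and (18) give
$$\Pr(W\le\mu/2)\le e^{-\mu/(8n_1)}\le N^{-4k}.$$
There are at most $(2N)^k$ vectors $\boldsymbol\xi$ with $k$ nonzero entries. Hence $W>\mu/2$ for all $\boldsymbol\xi$, except with probability at most $3N^{-3}$. The two failure probabilities sum to less than $1/N$. We now fix phases for which neither failure occurs.

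*3) Error probability.* The BBU adds independent $\mathcal{CN}(\mathbf 0,\mathbf I)$ noise to each $\mathbf z_i$ and applies maximum likelihood detection over the sets of size at most $s$. The covariances become $\tilde{\boldsymbol\Sigma}_i=\boldsymbol\Sigma_i+\mathbf I$.

Take two such sets $\mathcal T\ne\mathcal T'$. Let $\boldsymbol\xi$ be the difference of their indicator vectors, and let $\mathcal L$ be the set of links that are not $(\mathcal T\cup\mathcal T')$-heavy. Since $\sum_{i\notin\mathcal L}k_i\le km/16$, the heavy links contribute at most $\mu/4$ to $W$. The links in $\mathcal L$ therefore contribute at least $\mu/4$, and
$$\sum_{i\in\mathcal L}\|\boldsymbol\Delta_i\|_F^2\ge\frac1{4R^2}\cdot\frac{R\mu}{4}\ge\frac{km}{128}.$$
For $i\in\mathcal L$, (19) and $|\mathcal V_i|/P\le1+2s/m\le n_1$ give
$$\|\tilde{\boldsymbol\Sigma}_i(\mathcal T)+\tilde{\boldsymbol\Sigma}_i(\mathcal T')\|\le C(1+n_1\log N/R).$$
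By (17) and Lemma 3(i), the pairwise error probability is at most $e^{-kF}$, where
$$F=\frac{cm}{(1+n_1\log N/R)^2}\ge\log\frac{2N}{\epsilon}.$$
The last inequality follows from (18). At most $N^k$ sets $\mathcal T'$ differ from $\mathcal T$ in $k$ UEs. Hence $P_e\le\sum_{k\ge1}(\epsilon/2)^k\le\epsilon$.

### D. Proof of Theorem 3

A link in $\Gamma(u)$ that is not light carries at least $n_0>2(d+1)s/m$ active UEs other than $u$. By (7), there are fewer than $m/2$ such links. This proves the first item.

The nonzero columns of $\mathbf A_i$ form a Vandermonde matrix with distinct nodes, so any $2n_0$ or fewer of them are independent. For each $i$, the BBU seeks $\mathbf w$, supported on at most $n_0$ elements of $\mathcal V_i$, with $\mathbf A_i\mathbf w=\mathbf z_i$. Such a vector is unique if it exists. It is found by Prony's method, which recovers any $n_0$-sparse vector from its first $2n_0$ discrete Fourier coefficients [15, Theorem 2.15], followed by a check of the equation.

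On a light link, the solution consists of the coefficients $h_{iu}$, $u\in\mathcal V_i\cap\mathcal T$, which are almost surely nonzero. On any other link, $\mathbf z_i$ has a density on a subspace of dimension greater than $n_0$. It almost surely avoids the finitely many spans of at most $n_0$ columns, so no solution exists. The BBU thus identifies the light links and their channels. By the first item, the union of the recovered supports is $\mathcal T$.

### E. Proof of Theorem 4

We may assume that each $\mathbf A_i$ has orthonormal rows. Indeed, $R<N$, and we can replace the rows by an orthonormal basis of an $R$-dimensional space containing them. The original observation is a function of the new one. We first treat $P<\infty$.

For $u\notin\mathcal S$, define
$$\gamma_i(u|\mathcal S)=\mathbf a_{iu}^H\boldsymbol\Sigma_i(\mathcal S)^{-1}\mathbf a_{iu},\qquad \ell_i(u|\mathcal S)=\frac{\gamma_i(u|\mathcal S)}{1+\gamma_i(u|\mathcal S)}.$$
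Both quantities are nonincreasing in $\mathcal S$ and are at most $P\|\mathbf a_{iu}\|^2$. The rank-one update formulas give
$$\ell_i(u|\mathcal S)=\mathbf a_{iu}^H\boldsymbol\Sigma_i(\mathcal S\cup\{u\})^{-1}\mathbf a_{iu}=1-\frac{\det\boldsymbol\Sigma_i(\mathcal S)}{\det\boldsymbol\Sigma_i(\mathcal S\cup\{u\})}.\tag{20}$$
Consequently, for every set $\mathcal S$,
$$\sum_{v\in\mathcal S}\ell_i(v|\mathcal S\setminus\{v\})=\mathrm{tr}\big(\mathbf I-P^{-1}\boldsymbol\Sigma_i(\mathcal S)^{-1}\big)\le R.\tag{21}$$

The next lemma shows that one small set of UEs hides all other UEs on a given link.

**Lemma 5 (Blocking Sets).** For every link $i$ and integer $t\ge1$, there is a set $\mathcal G_{i,t}$ with $|\mathcal G_{i,t}|\le2^tR$ such that $\ell_i(u|\mathcal G_{i,t})\le2^{-t}$ for all $u\notin\mathcal G_{i,t}$.

*Proof:* If $2^tR\ge N$, take all UEs. Otherwise, let $\mathcal G$ maximize $\det\boldsymbol\Sigma_i(\mathcal G)$ among the sets of size $2^tR$. Fix $u\notin\mathcal G$ and put $\mathcal G'=\mathcal G\cup\{u\}$. By (20) and maximality, $v=u$ minimizes $\ell_i(v|\mathcal G'\setminus\{v\})$ over $v\in\mathcal G'$. By (21), this minimum is at most $R/|\mathcal G'|\le2^{-t}$. ∎

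Let $J$ be the largest integer with $4^J\le s^2/(12R^2M_P)$. By (13), $J\ge1$. By maximality,
$$2^{-J}\le7R\sqrt{M_P}/s.\tag{22}$$
We divide the remaining proof into four parts.

*1) Discarding the UEs that cannot be blocked.* Put $\mathcal G_{i,0}=\emptyset$. Let $t_i(u)$ be the largest $t\in\{0,\dots,J\}$ with $u\notin\mathcal G_{i,t}$, and define
$$w(u)=\sum_{i:\,t_i(u)<J}4^{-t_i(u)},\qquad \pi(u)=P\sum_i\|\mathbf a_{iu}\|^2.$$
If $t_i(u)=t<J$, then $u\in\mathcal G_{i,t+1}$. Therefore
$$\sum_uw(u)\le M\sum_{t\ge0}2^{t+1}R\,4^{-t}=4MR.$$
Also $\sum_u\pi(u)=PMR$, because the rows are orthonormal. By Markov's inequality, at least $N/2$ UEs satisfy both
$$w(u)\le\frac{16MR}{N}<1,\qquad \pi(u)\le\frac{4PMR}{N}.\tag{23}$$
For these UEs, $w(u)<1$ forces $t_i(u)\ge1$ for every $i$.

*2) Choosing the hidden UE.* Let $\mathcal S_0$ consist of $\lceil s/2\rceil$ UEs that satisfy (23). Sum (21), with $\mathcal S=\mathcal S_0$, over all links. This shows that for some $u\in\mathcal S_0$, the numbers $\ell_i=\ell_i(u|\mathcal S_0\setminus\{u\})$ have a sum $Q\le2MR/s$. We also have $Q\le\pi(u)\le4PMR/N$. Hence $Q(s+N/P)\le6MR$, that is,
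$$Q\le\frac{6RM_P}{s}.\tag{24}$$

*3) Blocking its remaining links.* Let $\mathcal I=\{i:\ell_i>2^{-J}\}$, so that $|\mathcal I|\le2^JQ$. Define
$$\mathcal S=(\mathcal S_0\setminus\{u\})\cup\bigcup_{i\in\mathcal I}\mathcal G_{i,t_i(u)}.$$
Then $u\notin\mathcal S$. By (24) and the choice of $J$, the blocking sets add at most $4^JQR\le s/2$ UEs. Thus $|\mathcal S|\le\lceil s/2\rceil-1+\lfloor s/2\rfloor=s-1$, and both $\mathcal S$ and $\mathcal S\cup\{u\}$ are admissible active sets.

Put $\ell_i'=\ell_i(u|\mathcal S)$. By monotonicity and Lemma 5, there are two cases.

- If $i\notin\mathcal I$ or $t_i(u)=J$, then $\ell_i'\le\min\{\ell_i,2^{-J}\}$.
- Otherwise, $\ell_i'\le2^{-t_i(u)}$ with $1\le t_i(u)<J$.

In both cases $\ell_i'\le1/2$. From (22)–(24),
$$\sum_i(\ell_i')^2\le2^{-J}Q+w(u)\le\frac{42R^2M_P^{3/2}}{s^2}+1.\tag{25}$$

*4) Testing the two active sets.* Let $\mathrm{TV}$ be the total variation distance between the laws of $(\mathbf z_1,\dots,\mathbf z_M)$ under $\mathcal S$ and under $\mathcal S\cup\{u\}$. Any detector misclassifies $u$ with probability at least $(1-\mathrm{TV})/2$ under one of the two sets. By (17), Lemma 3(ii) and (25),
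$$\frac{1-\mathrm{TV}}{2}\ge\frac14\exp\Big(-\frac12\sum_i(\ell_i')^2\Big)\ge\frac{e^{-1/2}}{4}\exp\left(-\frac{21R^2M_P^{3/2}}{s^2}\right).\tag{26}$$
Since $e^{-1/2}/4>1/7$, this proves (14) for finite $P$.

Finally, suppose (13) holds for $P=\infty$. It then holds for every finite $P$, because $M_P\le M$. There are finitely many pairs $(\mathcal S,u)$, so one pair satisfies (26) along a sequence $P\to\infty$. Its two laws converge weakly to the noiseless laws. Total variation is lower semicontinuous under weak convergence, so the lower bound in (26) also holds at $P=\infty$.

### F. Proof of Theorem 5

*1) Lower bound.* Suppose a scheme succeeds almost surely for every $|\mathcal T|\le s$. Draw data for all $N$ UEs. By Fubini's theorem, there is a data realization for which detection is almost surely correct for every $\mathcal T$. For this realization, the $i$-th RRH forwards $\sum_{u\in\mathcal T}h_{iu}\mathbf a_{iu}$ with fixed vectors $\mathbf a_{iu}\in\mathbb C^B$. Theorem 4 with $P=\infty$ gives
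$$B\ge\min\left\{\frac N{16M},\frac{s}{7\sqrt M}\right\}\ge\frac{s}{16\sqrt M}.$$

Next, fix $|\mathcal T|=s$ and reveal $\mathcal T$ and the fading to the BBU. Its $MB$ observations are affine functions of $sL$ Gaussian symbols. If $MB<sL$, the conditional law of the symbols has no atoms, and recovery has probability zero. Hence $B\ge sL/M$. The two bounds give the left side of (16).

*2) Upper bound.* Compress the preamble as in Theorem 3. The BBU learns $\mathcal T$, the light links and their channels. Compress each data symbol with the same mask and Vandermonde nodes, but with only
$$R_d=\lceil2n_0/m\rceil\le3+16(d+1)s/M$$
rows. Denote these matrices by $\mathbf A_i'$. On the light links, the BBU observes $\boldsymbol\Theta\mathbf x_{\mathcal T}$, where $\mathbf x_{\mathcal T}$ contains the symbols of the active UEs. Here $\boldsymbol\Theta$ stacks the matrices $\mathbf A_i'\,\mathrm{diag}(h_{i1},\dots,h_{iN})$ of the light links, restricted to the columns in $\mathcal T$. This matrix is known to the BBU.

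Each UE has at least $m/2$ light links, and each light link carries at most $n_0$ active UEs. Every $\mathcal S\subseteq\mathcal T$ is therefore adjacent to at least $|\mathcal S|m/(2n_0)\ge|\mathcal S|/R_d$ light links. By Hall's theorem, each active UE can be assigned to one of its light links, with at most $R_d$ UEs per link.

Set $h_{iu}=1$ on the assigned pairs and $h_{iu}=0$ elsewhere. Then $\boldsymbol\Theta$ is block diagonal, up to permutations, and each block has full column rank. Some maximal minor of $\boldsymbol\Theta$ is thus a nonzero polynomial in the fading coefficients, so it is almost surely nonzero. Zero-forcing then recovers all the data. The total loading is $2n_0+LR_d$, which satisfies (16) because $s\ge M$ and $d\le4D$.

### G. Proof of Proposition 1

Fix a set $\mathcal S$ of size $s-1$ and a UE $u\notin\mathcal S$. Apply Lemma 4 with $\tau=\sqrt s/4$ on every link. If $s\ge CR$ with $C$ large, then with probability at least $1-2Me^{-cs}$,
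$$\boldsymbol\Sigma_i(\mathcal S)\succeq\frac{s}{4R}\mathbf I\quad\text{for all }i\text{ and all }P.$$
Hence $\ell_i(u|\mathcal S)\le\gamma_i(u|\mathcal S)\le4R/s\le1/2$. Applying (17) and Lemma 3(ii) to the active sets $\mathcal S$ and $\mathcal S\cup\{u\}$ gives $P_e\ge\frac14\exp(-8MR^2/s^2)$.
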